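# A rule of signs for the equilibria of the multimodal Goore game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reward-inaction automata playing the Goore game follow an ODE whose equilibria have been listed for unimodal payoffs. This paper asks what the equilibria are, and how many there can be, when the payoff is multimodal. Suppose that there are $N$ players and that the expected payoff has $k$ turning points and no equal adjacent values. It is shown that the randomizing players at an equilibrium use at most $k$ different probabilities. If $k\le2$ or $N\ge20k^2\ln k$, there are at most $(k+2)^N$ isolated equilibria, of which at most $k^N$ are interior. For fixed $k\geq1$, each bound is attained up to a relative error exponentially small in $N$. Consequently, for fixed $p$ and large $N$, almost every game with $p$ peaks has at most $(2p+1)^N$ Nash equilibria, and this is asymptotically sharp. The corresponding rule for two groups of players is false.

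**Keywords:** Learning automata, Goore game, Nash equilibria, Descartes' rule of signs, total positivity.

## 1. Introduction

In Tsetlin's Goore game [1], each of $N$ players selects one of two actions, and all receive the same random payoff. Its expectation $g_l$ depends only on the number $l$ of players who selected the first action. A team of learning automata playing the game thus searches for a maximum of $g_0,\dots,g_N$.

Thathachar and Arvind [2] studied this search through the ODE associated with the $L_{R-I}$ algorithm and with its parallel version. For unimodal $g$ they listed the equilibria of the ODE. In their list, each player either uses a pure action or randomizes with one common probability $z_0$. They examined the stability of these points and carried the conclusion over to multimodal $g$.

For multimodal $g$ the list is incomplete. With four players and $g=(0.1,\,0.8,\,0.5,\,0.8,\,0.1)$, every player is indifferent at the action probabilities $(\frac14,\frac14,\frac34,\frac34)$. The conclusion about stability survives, since the asymptotically stable points of such an ODE are the strict Nash equilibria [3, 4]. The example does raise a question. How does the shape of $g$ limit the form and the number of the equilibria?

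For the symmetric interior equilibria $(z_0,\dots,z_0)$ the answer is known. By Descartes' rule of signs there are at most $k$ of them, where $k$ is the number of turning points of $g$. This is developed by Peña, Lehmann and Nöldeke [5]; see also [6]. Asymmetric equilibria have been listed for particular games, such as the minority game [7]. For arbitrary two-action games, McKelvey and McLennan [8] showed that the largest number of regular interior equilibria is the derangement number, about $N!/\mathrm e$; see [9] for recent work on such games. Bézout's theorem lowers this to $k^N$ if $g_l$ happens to be a polynomial in $l$ of degree $k+1$. No bound on the asymmetric equilibria in terms of the number of turning points appears to be known.

This paper shows that the degree can be replaced by the number of turning points, as it can in one variable. Adjacent values of $g$ are assumed unequal. At most $k$ randomizing probabilities can then coexist. If $k\le2$ or $N\ge20k^2\ln k$, there are at most $k^N$ isolated interior equilibria, and at most $(k+2)^N$ isolated equilibria in all. Both bounds are asymptotically sharp for fixed $k$. For all $1\le k\le N/2$, the largest number of isolated interior equilibria is within a factor $(2\mathrm eN/k)^k$ of $k^N$.

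The analysis starts by comparing players with different probabilities, a device used by Hoeffding [10], and it employs standard facts of total positivity [11]. Its main step is an oscillation property of pairs of equilibria (Lemma 3). For polynomial $g$ of degree $k+1$, this property concerns points with equal power sums, whose geometry was studied by Arnold, Givental and Kostov [12–14] and by Lien and Schabert [15]. The idea of maximizing one function while holding the preceding ones fixed comes from that theory. What is new is the construction of functions that replace the power sums when only the signs of the increments of $g$ are known. The equilibrium equations also have the form of those for Gaussian quadrature with multiple nodes [16], which yields an exactly solvable example.

Section 2 sets up the problem. Section 3 describes the equilibria and their eigenvalues, and Section 4 counts them. Section 5 gives two examples, Section 6 treats two groups of players, and Section 7 states what remains open.

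## 2. Problem formulation

Player $i$ selects the first action with probability $x_i$. After receiving the payoff $\beta\in[0,1]$, it applies the $L_{R-I}$ update

$$x_i\leftarrow x_i+b\beta\,\big(I\{\text{player } i \text{ selected the first action}\}-x_i\big).$$

Put $d_l=g_{l+1}-g_l$ for $0\le l\le N-1$. As $b\to0$, the interpolated process converges weakly to the solution of

$$\frac{dz_i}{dt}=z_i(1-z_i)f_i(\mathbf z),\qquad f_i(\mathbf z)=E[d_{Z_i}],\qquad \mathbf z\in[0,1]^N. \tag{1}$$

Here $Z_i$ is the number of other players who select the first action when each player $j$ does so independently with probability $z_j$. Replacing each player by a module of automata multiplies the right side by a constant [2, Theorems 1 and 2]. The results below therefore cover both algorithms.

**Assumption 1.** *$d_l\ne0$ for every $l$.*

The number of sign changes in $d_0,\dots,d_{N-1}$ is denoted by $k$ and called the number of *turning points*. A *peak* is a local maximum of $g_0,\dots,g_N$, possibly at an end. A game with $p$ peaks has $k\le2p-1$.

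An *equilibrium* is a zero of the right side of (1) in $[0,1]^N$. It is *interior* if it lies in $(0,1)^N$. Let $\mathcal E(g)$ be the number of isolated equilibria, and $\mathcal E^\circ(g)$ the number of these that are interior.

**Remark 1.** The Nash equilibria are those equilibria at which $f_i\le0$ whenever $z_i=0$, and $f_i\ge0$ whenever $z_i=1$.

**Remark 2.** In any symmetric two-action game, let $d_l$ be the gain from switching to the first action when $l$ other players use it. The Nash equilibria depend only on this sequence. Hence the results apply to all such games satisfying Assumption 1, whether or not the payoff is common.

## 3. Analysis

*Definitions*

Let $\Pi_s$ be the space of real polynomials in $w$ of degree at most $s$, with $\Pi_{-1}=\{0\}$. Define a linear functional $D$ on $\Pi_{N-1}$ by $D(w^l)=d_l$, and put

$$\ell_\xi(w)=1-\xi+\xi w .$$

For $0<\xi<1$, the zero $1-1/\xi$ of $\ell_\xi$ is negative and increases with $\xi$.

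The *levels* of $\mathbf z$ are the distinct values $\xi_1<\dots<\xi_r$ in $(0,1)$ taken by its coordinates. Let $m_j$ players be at level $\xi_j$, and let $m_*$ players have $z_i=1$. Set

$$q=w^{m_*}\prod_{j=1}^r\ell_{\xi_j}^{\,m_j-1},\qquad \omega=\prod_{j=1}^r\ell_{\xi_j}.$$

The generating function of $Z_i$ is $q\omega/\ell_{z_i}$, so

$$f_i(\mathbf z)=D(q\omega/\ell_{z_i}). \tag{2}$$

If $N'\geq1$ players randomize, they face a Goore game with increments $d_{m_*},\dots,d_{m_*+N'-1}$. This is called the *reduced game*. It has at most $k$ turning points.

### 3.1. Form of the equilibria

The $r$ polynomials $\omega/\ell_{\xi_j}$ form a basis of $\Pi_{r-1}$. Hence (2) gives the following.

**Lemma 1.** *A point with $r$ levels is an equilibrium if and only if $D(qh)=0$ for all $h\in\Pi_{r-1}$.*

If $m_j=1$, a small change in $\xi_j$ alters neither $q$ nor $r$. Thus *at an isolated equilibrium every level has at least two players*.

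Split $\{0,\dots,N-1\}$ into the maximal intervals $I_0<I_1<\dots<I_k$ on which $d_l$ has constant sign. For $P=\sum P_lw^l$ define

$$B_a(P)=\sum_{l\in I_a}|d_l|P_l,\qquad\text{so that}\qquad D=\operatorname{sgn}(d_0)\sum_{a=0}^k(-1)^aB_a. \tag{3}$$

**Lemma 2.** *Let $0\le s\le k$, and let $Q$ be monic of degree $N-1-s$ with only negative real zeros. Consider the matrix with rows*

$$[\,B_a(Q),\ B_a(wQ),\ \dots,\ B_a(w^sQ)\,],\qquad a=0,\dots,k.$$

*All its minors are nonnegative, and all those of order $s+1$ are positive.*

*Proof.* Let $T_Q$ be the matrix with $\deg Q+s+1$ rows whose columns are the coefficient vectors of $Q,wQ,\dots,w^sQ$. The two properties are first proved for $T_Q$, by induction on $\deg Q$. For $Q=1$ it is an identity matrix.

Multiplying $Q$ by $w-\rho$, with $\rho<0$, multiplies $T_Q$ on the left by a bidiagonal matrix $A$ with $A_{l,l}=-\rho$ and $A_{l+1,l}=1$. All minors of $A$ are nonnegative. Given $s+1$ rows of $A$, choose an unused row index $l^*$. Match each given row $l$ with column $l$ if $l<l^*$, and with column $l-1$ if $l>l^*$. The resulting submatrix is block diagonal, with triangular blocks and positive diagonal. Its determinant is positive, and the Cauchy–Binet formula completes the induction.

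Finally, the intervals $I_a$ are ordered and determinants are linear in each row. So each minor in the statement is a nonempty sum of positive multiples of minors of $T_Q$ of the same order. ∎

Suppose an interior equilibrium had $r\ge k+1$ levels. Let $Q$ be the monic multiple of $(1+w)^{r-1-k}q$, which has degree $N-1-k$. By Lemma 1, $D$ vanishes on $Q\Pi_k$. By (3), the rows of the square matrix in Lemma 2 are then dependent, which is impossible. Applying this argument to the reduced game covers the other equilibria, and proves the following theorem.

**Theorem 1.** *Under Assumption 1, every equilibrium has at most $k$ levels.*

In particular, the list in [2] is complete for unimodal payoffs.

### 3.2. Eigenvalues

Consider the Jacobian matrix of (1) at an equilibrium. The row of a player with $z_i\in\{0,1\}$ is zero except for the diagonal entry $(1-2z_i)f_i$. For a randomizing player the diagonal entry is zero. For two different randomizing players $i,i'$, the entry is

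$$z_i(1-z_i)\,D\!\left(\frac{(w-1)\,q\omega}{\ell_{z_i}\ell_{z_{i'}}}\right). \tag{4}$$

*Case 1: $z_i\ne z_{i'}$.* The argument of $D$ belongs to $q\Pi_{r-1}$, so the entry vanishes.

*Case 2: $z_i=z_{i'}=\xi_j$.* The entry depends only on $j$. Call it $\lambda_j$, and put $\lambda_j=0$ if $m_j=1$.

The part of the matrix belonging to the randomizing players is therefore block diagonal. Block $j$ has zeros on the diagonal and $\lambda_j$ elsewhere.

Next fix the players at 0, the players at 1, and an ordered partition of the others into $r\ge1$ levels. The map $(d,\xi)\mapsto(D(q\omega/\ell_{\xi_j}))_{j\le r}$ is a submersion, because it is linear in $d$ and the $r$ polynomials are independent. By Sard's theorem in its parametric form, for almost all $d$ its derivative in $\xi$ is nonsingular at every zero. That derivative is diagonal, with entries proportional to $(m_j-1)\lambda_j$.

For a player with $z_i\in\{0,1\}$, the polynomial $q\omega/\ell_{z_i}$ is independent of the previous $r$. Adding the equation $f_i=0$ gives $r+1$ equations in $r$ unknowns, and the same argument shows that they have no solution for almost all $d$. When $r=0$, Assumption 1 gives $f_i\ne0$. These observations prove the next theorem.

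**Theorem 2.** *The eigenvalues at an equilibrium are $(1-2z_i)f_i$ for each player with $z_i\in\{0,1\}$ and, for each level $j$, the number $(m_j-1)\lambda_j$ once and the number $-\lambda_j$ with multiplicity $m_j-1$. For almost all $g$, no equilibrium has a zero eigenvalue, and hence all equilibria are isolated.*

**Remark 3.** An equilibrium with $r$ levels and no zero eigenvalue has at least $r$ unstable directions.

## 4. Number of equilibria

For $k=0$, Theorem 1 shows that the equilibria are the $2^N$ vertices. Let $k\ge1$ from now on.

### 4.1. An oscillation property

Define

$$\mathcal C=\{u\in\mathbb R^{N-k}:u_1\le\dots\le u_{N-k}<0\},\qquad P_u(w)=\prod_i(w-u_i).$$

Zero entries are ignored in counting the sign changes of a vector.

**Lemma 3.** *Let $u\ne v$ belong to $\mathcal C$. If $D$ vanishes on both $P_u\Pi_{k-1}$ and $P_v\Pi_{k-1}$, then $u-v$ has at least $k$ sign changes.*

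*Proof.* The idea is to rescale the $k+1$ monotone stretches of $g$ so that a given point of $\mathcal C$ satisfies the equations, and to study the scale factors as functions of that point.

*Step 1: The scale factors.* Let $y\in\mathcal C$. Consider the $(k+1)\times k$ matrix with rows $[B_a(P_y),\dots,B_a(w^{k-1}P_y)]$. Let $M_a$ be its minor with row $a$ deleted. By Lemma 2, $M_a>0$. Put

$$c_a(y)=M_a/M_0,\qquad D_y=\sum_{a=0}^k(-1)^ac_a(y)B_a .$$

Expansion along the first column gives

$$M_0\,D_y(P)=\det\big[\,B_a(P),\ B_a(P_y),\ \dots,\ B_a(w^{k-1}P_y)\,\big]_{a=0}^k. \tag{5}$$

Thus $D_y$ vanishes on $P_y\Pi_{k-1}$. Since the matrix has rank $k$, this property and $c_0=1$ determine the $c_a$. By (3), the hypothesis of the lemma says that $c_a(u)=c_a(v)=1$ for all $a$.

The $c_a$ are rational in the coefficients of $P_y$. They extend smoothly, with (5) still valid, to all nearby monic real polynomials.

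Take $Q=P_y/(w-y_i)$. The passage from $Q,wQ,\dots,w^kQ$ to $Q,P_y,\dots,w^{k-1}P_y$ is triangular with unit diagonal. So (5) and Lemma 2 give $\gamma_i:=D_y(Q)>0$. Division by $w-y_i$ now yields

$$D_y\!\left(\frac{P_yH}{w-y_i}\right)=\gamma_iH(y_i)\qquad\text{for all }H\in\Pi_k. \tag{6}$$

*Step 2: Varying $j$ zeros.* Let $1\le j\le k$ and choose indices $i_1<\dots<i_j$. Write $P_y=R\phi$, where $\phi=\prod_{\nu=1}^j(w-y_{i_\nu})$. For small $\eta\in\Pi_{j-1}$, let $\Psi(\eta)$ be the value of $(c_1,\dots,c_j)$ at the polynomial $R(\phi+\eta)$. Two facts are needed.

(i) The derivative $\Psi'(0)$ is invertible.

(ii) If $\Psi'(0)\eta=(0,\dots,0,1)$, then $(-1)^{j-1}\eta>0$ at every zero of $\phi$.

Let a dot denote differentiation in the direction $\eta$, and suppose $\dot c_1=\dots=\dot c_{j-1}=0$. Differentiating $D_y(P_yh)=0$ gives

$$\sum_{a=j}^k(-1)^a\dot c_aB_a(P_yh)+D_y(R\eta h)=0\qquad\text{for all }h\in\Pi_{k-1}. \tag{7}$$

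For (i), suppose also that $\dot c_j=0$. If $j<k$, take $h=\phi h_1$ with $h_1\in\Pi_{k-1-j}$. The last term of (7) becomes $D_y(P_y\eta h_1)=0$. Lemma 2, with $Q=P_y\phi$, $s=k-1-j$ and rows $j+1,\dots,k$, then shows that all the $\dot c_a$ vanish. If $j=k$ they vanish already. In both cases $D_y(R\eta h)=0$ for all $h\in\Pi_{k-1}$.

If $\eta\ne0$, write $\eta/\phi=\eta_1/\phi_1$ in lowest terms. Since $\deg\eta<\deg\phi$, the polynomial $\phi_1$ has a zero $y_i$. With $h=\phi_1/(w-y_i)$, equation (6) gives $D_y(R\eta h)=\gamma_i\eta_1(y_i)\ne0$. This contradiction proves (i).

For (ii), let $y_i$ be a zero of $\phi$. Put $s=k-j$ and $Q=P_y\phi/(w-y_i)$, so that $\deg Q=N-1-s$. Define

$$h_1(w)=\det\begin{bmatrix}1&w&\cdots&w^s\\ B_{j+1}(Q)&B_{j+1}(wQ)&\cdots&B_{j+1}(w^sQ)\\ \vdots&\vdots&&\vdots\\ B_k(Q)&B_k(wQ)&\cdots&B_k(w^sQ)\end{bmatrix}.$$

Then $B_a(Qh_1)=0$ for $a>j$, and $B_j(Qh_1)>0$ by Lemma 2. The same lemma shows that $h_1$ has nonnegative coefficients as a polynomial in $-w$. As $h_1\ne0$, it follows that $h_1(y_i)>0$. Substituting $h=h_1\phi/(w-y_i)$ in (7) and using (6) gives

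$$(-1)^jB_j(Qh_1)+\gamma_i\,\eta(y_i)\,h_1(y_i)=0 .$$

This proves (ii).

*Step 3: Motion of the zeros.* By (i) and the inverse function theorem, there is a smooth curve of monic real polynomials $\phi_\varepsilon$, with $\phi_0=\phi$, along which $c_1,\dots,c_{j-1}$ are constant and $c_j$ increases by $\varepsilon$. By (ii), for small $\varepsilon>0$ the polynomial $\phi_\varepsilon$ has sign $(-1)^{j-1}$ at every zero of $\phi$.

If $y_{i_\nu}$ is a simple zero of $\phi$, then $\phi'(y_{i_\nu})$ has sign $(-1)^{j-\nu}$. This zero therefore moves left when $\nu$ is odd and right when $\nu$ is even.

If $y_{i_\nu}=y_{i_{\nu+1}}$ is a zero of multiplicity two and $\nu$ is odd, then $\phi$ has sign $(-1)^j$ on both sides of it. This zero therefore splits into two real zeros, one on each side. Again the zero with odd $\nu$ moves left and the other moves right.

*Step 4: Induction.* The following statement is proved for $j=0,\dots,k$. The case $j=k$ gives the lemma.

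> If $u\ne v$ in $\mathcal C$ and $c_a(u)=c_a(v)$ for all $a\le j$, then $u-v$ has at least $j$ sign changes.

It is trivial for $j=0$. Assume it for $j-1$, and suppose that $u,v$ violate it for $j$. Then $u-v$ has exactly $j-1$ sign changes. After interchanging $u$ and $v$ if necessary, its first nonzero entry is positive. The set

$$Y=\{y\in\mathcal C:\ \min(u_i,v_i)\le y_i\le\max(u_i,v_i)\ \ \forall i,\quad c_a(y)=c_a(v)\ \ \forall a<j\}$$

is compact and contains $u$ and $v$.

Let $y\in Y$ with $y\ne v$. By the induction hypothesis $y-v$ has at least $j-1$ sign changes. Its nonzero entries have the signs of the corresponding entries of $u-v$. Hence there are indices $i_1<\dots<i_j$ with

$$y_{i_\nu}>v_{i_\nu}\ \text{ for odd }\nu,\qquad y_{i_\nu}<v_{i_\nu}\ \text{ for even }\nu .$$

For even $\nu<j$, one has $y_{i_\nu}<v_{i_\nu}\le v_{i_{\nu+1}}<y_{i_{\nu+1}}$. So every zero of the corresponding $\phi$ is of one of the two kinds in Step 3.

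That step moves each $y_{i_\nu}$ slightly towards $v_{i_\nu}$, preserves $c_1,\dots,c_{j-1}$, and increases $c_j$. The new vector satisfies the coordinate bounds defining $Y$. So does its increasing rearrangement, because both bounding sequences are nondecreasing. Thus $y$ does not maximize $c_j$ on $Y$.

It follows that $v$ is the only maximizer, which contradicts $c_j(u)=c_j(v)$. ∎

### 4.2. Equilibria with $k$ levels

Call an equilibrium *full* if it has $k$ levels, each with at least two players. A *pattern* is an assignment of labels from $\{0,1,\dots,k+1\}$ to the players. The pattern of a full equilibrium gives label 0 to the players at 0, label $j$ to those at $\xi_j$, and label $k+1$ to those at 1.

**Lemma 4.**

(a) *Two full equilibria with the same pattern coincide.*

(b) *A full equilibrium is isolated, and its $\lambda_1,\dots,\lambda_k$ are nonzero and alternate in sign.*

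(c) *Let $k\ge3$. Suppose that two full equilibria $\mathbf z,\mathbf z'$ have the same set $W$ of players with labels in $\{1,2,3\}$, and the same labels outside $W$. Then $m_3\ge|W|/2$ and $m_1'\ge|W|/2$ cannot both hold.*

*Proof.* In (a) and (c) the two equilibria have the same reduced game, which has exactly $k$ turning points by Theorem 1. Work in that game. Let $u,v$ be the ordered zeros of the two polynomials $q$. By Lemmas 1 and 3, either $u=v$ or $u-v$ has at least $k$ sign changes.

(a) The vector $u-v$ is constant on each of $k$ consecutive blocks, so $u=v$. Every level contributes a zero, since $m_j\ge2$. Hence the levels agree.

(b) A sufficiently close equilibrium has a level near each $\xi_j$. By Theorem 1 it has exactly one near each and no others. It thus has the same pattern, and (a) shows that it is the same point.

Next put $\rho_j=1-1/\xi_j$. By (4) and (6), applied in the reduced game, $\lambda_j$ has the sign of $(\rho_j-1)\prod_{i\ne j}(\rho_j-\rho_i)$, up to a sign independent of $j$.

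(c) Suppose both inequalities hold, and put $m=|W|$. The first $m-3$ entries of $u$ and $v$ belong to the three lowest levels. Among these, $v$ is constant up to position $m_1'-1$. The vector $u$ is constant from position $m-m_3-1\le m_1'-1$ onwards.

So the first $m-3$ entries of $u-v$ are nondecreasing and then nonincreasing, and have at most two sign changes. The remaining entries form $k-3$ constant blocks. There are at most $k-1$ sign changes in all, so $u=v$. But then $m_1=m_1'$ and $m_1+m_3\ge m$, which contradicts $m_2\ge2$. ∎

### 4.3. Upper bounds

The two counts are treated together. Put $K=k+2$ when counting $\mathcal E$. Put $K=k$, and allow only the labels $1,\dots,k$, when counting $\mathcal E^\circ$. In either case there are $K^N$ patterns. Write

$$L=(2\mathrm eN/k)^k .$$

Milnor's theorem [17] implies that a subset of $\mathbb R^r$ defined by polynomial equations of degree at most $N$ has at most $N(2N-1)^{r-1}$ connected components. Fix the players at 0, the players at 1, and an unordered partition of the others into $r$ levels. The isolated equilibria with these data are isolated solutions of such equations in $\xi_1,\dots,\xi_r$. There are therefore at most $(2N)^r$ of them.

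The data can be chosen in at most $(K-k+r)^N/r!$ ways. Also

$$\sum_{r\le k}\frac{(2N)^r}{r!}\le\Big(\frac{2N}k\Big)^k\sum_{r\ge0}\frac{k^r}{r!}=L.$$

Hence at most $LK^N$ equilibria are counted, and at most $L(K-1)^N$ of them have fewer than $k$ levels. The rest are full.

*Case 1: $k=1$.* By Lemma 4(a), each of the $3^N$ relatively open faces of the cube contains at most one isolated equilibrium.

*Case 2: $k=2$.* An open face of dimension $m\ge1$ contains at most $2^m-2$ full equilibria, by Lemma 4(a). Its equilibria with one level correspond to the positive zeros of $\sum_l\binom{m-1}{l}d_{m_*+l}\,x^l$, where $x=\xi_1/(1-\xi_1)$. Descartes' rule allows at most two. The face thus contains at most $2^m$ isolated equilibria, and $\sum_m\binom Nm2^{N-m}2^m=4^N$.

*Case 3: $k\ge3$.* Fix a set $W$ of $m$ players and labels outside $\{1,2,3\}$ for the other players. Consider the patterns obtained by labelling $W$ from $\{1,2,3\}$. By Lemma 4(c), either no such pattern with $m_1\ge m/2$ belongs to a full equilibrium, or none with $m_3\ge m/2$ does. This excludes at least

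$$\binom m{\lceil m/2\rceil}2^{\lfloor m/2\rfloor}\ \ge\ \frac{(2\sqrt2)^m}{\sqrt2\,(m+1)}\ \ge\ \frac{(2\sqrt2)^m}{2N}$$

patterns. Summing over $W$ and the other labels excludes at least $\theta^N/(2N)$ patterns, where $\theta=K-3+2\sqrt2$. By Lemma 4(a), the count is at most

$$K^N-\frac{\theta^N}{2N}+L(K-1)^N. \tag{8}$$

Now

$$\ln\frac{\theta}{K-1}\ge\frac{2\sqrt2-2}{\theta}\ge\frac{0.82}{k+2}\ge\frac{0.49}k .$$

So (8) is at most $K^N$ whenever

$$0.49N/k-\ln(2N)-k\ln(2\mathrm eN/k)\ge0 .$$

The left side is increasing for $N\ge20k^2\ln k$. At $N=20k^2\ln k$, both $2N$ and $2\mathrm eN/k$ are at most $k^7$. The left side is then at least $(9.8k-7k-7)\ln k>0$.

The three cases, with the bound preceding them, establish the rule of signs.

**Theorem 3.** *Let $g$ satisfy Assumption 1 and have $k\ge1$ turning points. If $k\le2$ or $N\ge20k^2\ln k$, then*

$$\mathcal E^\circ(g)\le k^N,\qquad \mathcal E(g)\le(k+2)^N .$$

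*For all $N$, these bounds hold with an additional factor $L=(2\mathrm eN/k)^k$.*

### 4.4. Sharpness

The examples have polynomial increments. Suppose $d_l=\pi(l)$, where $\pi$ has degree $k$, and extend $D$ to all integer powers of $w$ by $D(w^l)=\pi(l)$. Let $\Delta$ be the forward difference operator.

Given $\mathbf z$ with $k$ levels, delete one player from each level. Let $e_a$ be the elementary symmetric functions of the remaining coordinates. Then $q=\sum_ae_a(w-1)^a$, so

$$D(w^sq)=(1+e_1\Delta+\dots+e_k\Delta^k)\pi(s).$$

Newton's identities give a polynomial bijection from the first $k$ power sums $\sigma=(\sigma_1,\dots,\sigma_k)$ to $(e_1,\dots,e_k)$. For any $\sigma\in\mathbb R^k$, take the corresponding $e_a$ and define $\pi_\sigma$ by

$$(1+e_1\Delta+\dots+e_k\Delta^k)\pi_\sigma(s)=-\binom sk .$$

Since $\Delta$ is nilpotent on $\Pi_k$, the polynomial $\pi_\sigma$ exists, has leading coefficient $-1/k!$, and depends polynomially on $\sigma$. Every $\pi$ of degree $k$ with this leading coefficient arises in this way, because $\Delta\pi,\dots,\Delta^k\pi$ span $\Pi_{k-1}$. Hence $\sigma\mapsto\pi_\sigma(l)$ is a nonzero polynomial for each $l$, and Assumption 1 holds for a dense set of $\sigma$. Call these $\sigma$ *admissible*. A positive affine rescaling, which changes no equilibrium, places the payoffs in $[0,1]$.

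Fix an admissible $\sigma$, and suppose that a point with $k$ levels satisfies

$$\sum_{j=1}^k(m_j-1)\xi_j^{\,s}+m_*=\sigma_s,\qquad s=1,\dots,k. \tag{9}$$

Then $D(w^sq)=-\binom sk$ for every integer $s$. By Lemma 1 the point is an equilibrium. The game has at least $k$ turning points by Theorem 1, and at most $k$ because $\deg\pi_\sigma=k$. Taking $s=k$ and $s=-1$ and using (2) also gives

$$f_i=-\prod_j\xi_j\ \ \text{ if }z_i=0,\qquad f_i=(-1)^{k+1}\prod_j(1-\xi_j)\ \ \text{ if }z_i=1. \tag{10}$$

It remains to solve (9) for many patterns with the same $\sigma$. Let $K=k+2$ and consider

$$\sum_{j=1}^k\mu_j\xi_j^{\,s}+\mu_*=\tau_s,\qquad s=1,\dots,k.$$

Let $\tau^0$ be the value of the left side at $\xi_j=j/(k+1)$ and $\mu_j=\mu_*=1/K$. The derivative in $\xi$ is $[s\mu_j\xi_j^{s-1}]$, a scaled Vandermonde matrix, and is nonsingular there. The implicit function theorem gives $\varepsilon\in(0,1/(4K))$, depending only on $k$, with the following property. A solution $0<\xi_1<\dots<\xi_k<1$ exists whenever all the weights $\mu_j,\mu_*$ are within $2\varepsilon$ of $1/K$ and $\|\tau-\tau^0\|<\varepsilon$.

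Let $N\ge1/\varepsilon$, and choose an admissible $\sigma$ with $\|\sigma/N-\tau^0\|<\varepsilon$. Take any pattern in which every label has frequency within $\varepsilon$ of $1/K$. With $\mu_j=(m_j-1)/N>0$ and $\mu_*=m_*/N$, it yields a solution of (9), and hence a full equilibrium. By Hoeffding's inequality, these patterns form a fraction at least $1-2K\exp(-2\varepsilon^2N)$ of all patterns. The same argument with $K=k$ and $\mu_*$ held at 0 produces interior equilibria.

For arbitrary $k\le N/2$, take $m_*=0$ and choose $m_1,\dots,m_k\ge2$ as equal as possible with sum $N$. By the same Vandermonde determinant, the values of the left side of (9) fill an open set, which contains an admissible $\sigma$. Permuting the players gives $N!/\prod m_j!$ full equilibria. This is the largest of $\binom{N+k-1}{k-1}\le L$ multinomial coefficients whose sum is $k^N$.

Full equilibria are isolated by Lemma 4(b), so the following has been proved.

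**Theorem 4.** *The following games exist, each satisfying Assumption 1 and having exactly $k$ turning points.*

(a) *For each $k\ge1$ there is $\delta>0$ such that, for all large $N$, some game has $\mathcal E^\circ\ge(1-\mathrm e^{-\delta N})k^N$ and some game has $\mathcal E\ge(1-\mathrm e^{-\delta N})(k+2)^N$.*

(b) *For all $1\le k\le N/2$, some game has $\mathcal E^\circ\ge k^N/L$.*

Now let $k=2p-1$ in the construction with $K=k+2$. All $k$ zeros of $\pi_\sigma$ lie in $(0,N-1)$, and its leading coefficient is negative. So $d_0>0>d_{N-1}$, and $g$ has $p$ peaks.

By (10), the equilibria constructed satisfy the inequalities of Remark 1 strictly. By Theorem 2 and Lemma 4(b), the equations of the randomizing players have a nonsingular Jacobian matrix. These points therefore persist as Nash equilibria under small changes of $g$. Together with Theorems 2 and 3, this gives the count of Nash equilibria.

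**Theorem 5.** *For each $p\ge1$ there is $\delta>0$ such that the following holds for all large $N$. Almost every Goore game with $p$ peaks has at most $(2p+1)^N$ Nash equilibria. A nonempty open set of games with $p$ peaks have at least $(1-\mathrm e^{-\delta N})(2p+1)^N$.*

## 5. Examples

### 5.1. An alternating payoff

Let $g_0=0$ and $g_l=1-\frac12+\dots+(-1)^{l-1}/l$. Then $k=N-1$ and $D(P)=\int_{-1}^0P(w)\,dw$.

At an interior equilibrium with $r$ levels, $q$ is orthogonal to $\Pi_{r-1}$ on $(-1,0)$. It must change sign at least $r$ times there, so every $m_j$ is even.

Conversely, a theorem of Ghizzetti and Ossicini [16] gives the following. For any odd positive integers $n_1,\dots,n_r$, there are unique nodes $-1<\rho_1<\dots<\rho_r<0$ such that $\prod(w-\rho_j)^{n_j}$ is orthogonal to $\Pi_{r-1}$ on this interval.

There is thus exactly one interior equilibrium for each ordered partition of the players into nonempty sets of even size. There is none for odd $N$. For even $N$,

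$$\mathcal E^\circ(g)=N!\,[x^N]\frac1{2-\cosh x}\ \sim\ \frac{2}{\sqrt3}\,\frac{N!}{\big(\ln(2+\sqrt3)\big)^{N+1}} .$$

A Goore game has only $N+1$ parameters, yet this count is within a factor $O(1.32^N)$ of the bound in [8] for arbitrary two-action games.

### 5.2. A fixed smooth payoff

The payoff functions in Theorem 4 vary with $N$. Suppose instead that $g_l=\varphi(l/N)$, where $\varphi\in C^2[0,1]$ is fixed and $\varphi',\varphi''$ have no common zero. Then, for large $N$, every equilibrium has at most one level.

To see this, suppose that equilibria with at least two levels exist for infinitely many $N$. Let $Z$ have generating function $q$. Lemma 1 gives $E[d_Z]=E[d_{Z+1}-d_Z]=0$. Since $\operatorname{Var}Z\le N/4$, the ratio $Z/N$ converges in probability to a constant $x$ along a subsequence. Multiplying the two equations by $N$ and $N^2$ and passing to the limit gives $\varphi'(x)=\varphi''(x)=0$, a contradiction.

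## 6. Groups of players

In the extension proposed in [2], the expected payoff $G(l,l')$ for two groups depends on the number of first actions in each. The ODE keeps the form (1), with $f_i$ the expected gain of player $i$ from switching to the first action. The equilibria considered in [2], including those left unanalysed, have at most one level in each group.

Let $g$ be any payoff for one group of $N$ players. Add a second group of two players and define, up to a positive affine rescaling,

$$G(l,0)=G(l,2)=g_l+2l,\qquad G(l,1)=g_l-2l+4N+1 .$$

Since $|d_l|\le1$, the function $G$ is strictly monotone in $l$ for each $l'$. For each $l$ it has a strict maximum at $l'=1$. Its only local maximum is at $(0,1)$.

Let $n_1$ be the number of first actions in the first group. A player of the second group whose partner uses probability $y$ has gain $(1-2y)E[4N+1-4n_1]$. The expectation is positive, so both players use probability $\frac12$ at any interior equilibrium. The first group then faces the payoff $g_l+2N+\frac12$. This proves the last theorem.

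**Theorem 6.** *For every $N$-player Goore game $g$, there is a game with groups of sizes $N$ and 2 whose payoff is unimodal in each variable and has one local maximum, and whose interior equilibria are exactly the points $(\mathbf z,\frac12,\frac12)$ with $\mathbf z$ an interior equilibrium of $g$.*

**Remark 4.** Take $g$ from Section 5.1 with $N$ even. The resulting game has one peak, yet it has equilibria with $N/2$ levels in the first group, and its number of isolated equilibria grows faster than any exponential in $N$. For two groups, the number of peaks therefore gives no analogue of Theorems 1 and 3.

## 7. Conclusions

The equilibria of the Goore game without adjacent ties obey a rule of signs. A payoff with $k$ turning points supports at most $k$ randomizing probabilities. For fixed $k\ge1$, the largest numbers of isolated equilibria and of isolated interior equilibria are asymptotic to $(k+2)^N$ and $k^N$. For generic payoffs with a fixed number $p$ of peaks, the largest number of Nash equilibria is asymptotic to $(2p+1)^N$.

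Two questions are not settled here. The first is whether the factor $L$ can be removed from Theorem 3 when $k\ge3$ and $N<20k^2\ln k$. The second is the largest number of isolated equilibria when $k$ is unrestricted, for which Section 5.1 gives a lower bound.
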